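\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\tr}{^{\mathsf T}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\def\R{\mathcal{R}}
\def\J{\mathcal{J}}
\def\tx{\widetilde{\mathbf{x}}^k}
\def\tz{\widetilde{z}^k}
\def\tm{\widetilde{\mu}^k}

\begin{document}

\title{A short convergence proof for the multi-parameterized\\
proximal point algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
In this note, a short and self-contained proof is given for the global
convergence and the $\mathcal{O}(1/t)$ ergodic rate of the relaxed
multi-parameterized proximal point algorithm of Bai, Guo and Chang. We add a
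multiple of the constraint residual to the multiplier. This leaves the
primal-dual gap unchanged, makes the metric block diagonal and removes the free
parameter $\theta$ from the iteration. Both assertions then follow from the
optimality condition of one subproblem. The argument covers a larger parameter
region, and one more estimate gives the best possible constant.

\bigskip

\section{Introduction}

Consider the linearly constrained convex program
\begin{equation}\label{prob}
\min\{f(\x)\mid A\x=b,\ \x\in\X\},
\end{equation}
in which $f:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex,
$\X\subseteq\R^n$ is closed and convex, $A\in\R^{m\times n}$ and $b\in\R^m$.
Its primal-dual solutions are the points $w^*=(\x^*,\lambda^*)\in\M$ with
$f(\x^*)<\infty$ and
\begin{equation}\label{vi}
f(\x)-f(\x^*)+(w-w^*)\tr\J(w^*)\ge 0,\quad\forall w\in\M,
\end{equation}
where
\[
w=\begin{pmatrix}\x\\ \lambda\end{pmatrix},\qquad
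\J(w)=\begin{pmatrix}-A\tr\lambda\\ A\x-b\end{pmatrix},\qquad
\M=\X\times\R^m.
\]
As in \cite{BGC}, the set $\M^*$ of these points is taken to be nonempty.

Rockafellar \cite{RocALM} related the augmented Lagrangian method (ALM) of
Hestenes \cite{Hes} and Powell \cite{Pow} to the proximal point algorithm (PPA),
and introduced its proximal version. A customized PPA \cite{GHY,HYZ,MaNi}
computes from $w^k$ a point $\widetilde w^k\in\M$ such that
\begin{equation}\label{ppa}
f(\x)-f(\tx)+(w-\widetilde w^k)\tr
\left[\J(\widetilde w^k)+G(\widetilde w^k-w^k)\right]\ge0,
\quad\forall w\in\M,
\end{equation}
the matrix $G$ being chosen to make this step cheap. Bai, Guo and Chang
\cite{BGC} collected several such matrices into one family. Their main result
\cite[Theorem 3.1]{BGC} says that the relaxed iterates converge and that the
ergodic gap is $\mathcal{O}(1/t)$. They prove a contraction lemma and refer to
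\cite{BZL} for the rest of the argument.

The shortest complete proof that we can assemble from the literature
\cite{BZL,CP,GHY,LY} has four stages:
\begin{itemize}
\item[(a)] a block elimination shows that $G$ is positive definite;
\item[(b)] a second elimination shows that the explicit updates solve (\ref{ppa});
\item[(c)] the skew-symmetry of $\J$, or the convex-concavity of the Lagrangian,
turns (\ref{ppa}) into a bound on the gap;
\item[(d)] an expansion of squares, a telescoping sum and a cluster point
argument give the two assertions.
\end{itemize}
For instance, the four-line proof of Lu and Yang \cite{LY} starts after (a) and
(b), and gives the rate of the unrelaxed method.

Our proof does not pass through (\ref{ppa}). Stages (a)--(c) are replaced by one
substitution, after which there are no off-diagonal blocks and no $\theta$, and
the gap bound is simply the optimality condition of the $\x$-subproblem. This is
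where the simplification lies. Stage (d) is classical
\cite{CP,EB,GHY,RocPPA}; we write it out in full and claim no novelty for it.

The closest precedent for the substitution is in Bai, Zhang and Li \cite{BZL}.
For a two-block method, they shift the multiplier by a residual to state the
updates (their Eq.~(14)) and use a separate congruence to check definiteness
(their Lemma 2), but they carry out the analysis in the original variables.
Links between primal-dual schemes and the linearized ALM are also familiar; see
\cite{Ma}, and \cite[Remark 2.2]{BGC} for the case $\theta=\rho=1$. The point
added here is that one shift simplifies the updates and the metric together, for
every $\theta$, and preserves the gap exactly.

\section{Main Algorithm}

The family in \cite{BGC} is defined by (\ref{ppa}) with
\begin{equation}\label{G}
G=\begin{bmatrix}
rI_n+\frac{(\theta-1)^2-\rho}{s}A\tr A&(\theta-1)A\tr\\
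(\theta-1)A&sI_m
\end{bmatrix},
\end{equation}
where $\theta\in\R$, $\rho\le1$, $r,s>0$ and
$rs>\|A\tr A\|_2=\lambda_{\max}(A\tr A)$. We allow any real $\theta,\rho$ and
assume only
\begin{equation}\label{region}
r>0,\qquad s>0,\qquad rs>\rho\|A\tr A\|_2,
\end{equation}
which holds throughout that region. By (\ref{region}), the matrices
\[
D=rI_n-\frac{\rho}{s}A\tr A\qquad\text{and}\qquad H=\mathrm{Diag}(D,sI_m)
\]
are positive definite. We write $\langle u,v\rangle_Q=u\tr Qv$,
$\|u\|_Q^2=u\tr Qu$ and $e(\x)=A\x-b$. In explicit form the method is as
follows; the sign of the last term in step 1 corrects a slip in \cite{BGC}
(see Remark \ref{sign}).

\begin{algorithm}[RM-PPA]\label{algo}\rm
Fix $\sigma\in(0,2)$, $\theta\in\R$, $(\rho,r,s)$ as in (\ref{region}), and
$w^0\in\R^{n+m}$. For $k=0,1,\ldots$, compute
\begin{enumerate}
\item $\tx=\arg\min\limits_{\x\in\X}\left\{f(\x)
+\frac r2\left\|\x-\x^k-\frac1rA\tr
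\left[\lambda^k-\frac{2-\theta}{s}e(\x^k)\right]\right\|^2
+\frac{1-\rho}{2s}\|A(\x-\x^k)\|^2\right\}$;
\item $\widetilde\lambda^k=\lambda^k
-\frac1s\left[\theta e(\tx)+(1-\theta)e(\x^k)\right]$;
\item $w^{k+1}=w^k-\sigma(w^k-\widetilde w^k)$, where
$\widetilde w^k=(\tx,\widetilde\lambda^k)$.
\end{enumerate}
\end{algorithm}

Let $\Omega=(\X\cap\mathrm{dom}\,f)\times\R^m$. The quadratic in step 1 has the
positive definite Hessian $D+\frac1sA\tr A$, so $\widetilde w^k$ is well defined
and lies in $\Omega$. For $w'\in\R^{n+m}$ and $w\in\Omega$, the gap is
\begin{equation}\label{gap}
\Phi(w',w):=f(\x')-f(\x)+(w'-w)\tr\J(w)
=f(\x')-f(\x)+(\lambda')\tr e(\x)-\lambda\tr e(\x').
\end{equation}
It is convex and lower semicontinuous in $w'$, and antisymmetric on
$\Omega\times\Omega$. By (\ref{vi}), a point $w^*\in\Omega$ belongs to $\M^*$
exactly when $\Phi(\cdot,w^*)\ge0$ on $\Omega$.

Now we make the substitution
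\begin{equation}\label{shift}
w=(\x,\lambda)\ \longmapsto\ z=(\x,\mu),\qquad
\mu=\lambda+\frac{\theta-1}{s}\,e(\x).
\end{equation}
This is an affine bijection of $\R^{n+m}$ that maps $\Omega$ onto itself. The
images of $w^k,\widetilde w^k,w^*,\ldots$ are written $z^k,\tz,z^*,\ldots$.
We have
\begin{equation}\label{inv}
\Phi(z',z)=\Phi(w',w)\qquad\text{and}\qquad\|z'-z\|_H^2=\|w'-w\|_G^2.
\end{equation}
The first identity holds because the two new terms
$\pm\frac{\theta-1}{s}e(\x')\tr e(\x)$ in (\ref{gap}) cancel. The second holds
because $\|u\|_D^2+s\|v+\frac{\theta-1}{s}Au\|^2$ expands to $\|(u,v)\|_G^2$.
In the new variables, Algorithm \ref{algo} is the relaxed proximal ALM
\begin{equation}\label{alm}
\left\{\begin{array}{l}
\tx=\arg\min\limits_{\x\in\X}\left\{f(\x)+\frac12\|\x-\x^k\|_D^2
+\frac s2\left\|\mu^k-\frac1se(\x)\right\|^2\right\},\\[2mm]
\tm=\mu^k-\frac1se(\tx),\\[2mm]
z^{k+1}=z^k-\sigma d^k,\qquad d^k:=z^k-\tz.
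\end{array}\right.
\end{equation}
Indeed, the quadratics in step 1 and in (\ref{alm}) have the same Hessian and the
same gradient $-A\tr[\mu^k-\frac1se(\x^k)]$ at $\x^k$, so they differ by a
constant. Adding $\frac{\theta-1}{s}e(\tx)$ to both sides of step 2 gives the
second line, and step 3 is preserved by any affine map.

The next two remarks are not used in the proof.

\begin{remark}\label{sign}\rm
The algorithm of \cite{BGC} is derived from, and analyzed through,
(\ref{ppa})--(\ref{G}). When the new multiplier is eliminated from
\cite[Eq.~(7)]{BGC}, the coefficient of $A\tr A(\tx-\x^k)$ is
\[
\frac{\theta(2-\theta)+(\theta-1)^2-\rho}{s}=\frac{1-\rho}{s},
\]
in agreement with step 1. The subproblem displayed in \cite{BGC} has $\rho-1$
instead. The two versions coincide for $\rho=1$, the value used in the
experiments there, but for $\rho<1$ the displayed version can diverge (see
Section \ref{ex}). That version is Algorithm \ref{algo} with $2-\rho$ in place
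of $\rho$, so our results apply to it whenever $rs>(2-\rho)\|A\tr A\|_2$. The
bound stated in \cite{BGC} then holds too, since increasing $\rho$ does not
increase $\|\cdot\|_G^2$.
\end{remark}

\begin{remark}\rm
By (\ref{alm}), the primal iterates depend on $\theta$ only through the starting
value $\mu^0$. Thus varying $\theta$ with $w^0=0$, as in \cite[Table 1]{BGC},
amounts to running one method from $\mu^0=(1-\theta)b/s$, with a stopping test
expressed in $\lambda$.
\end{remark}

\section{Convergence Analysis}

Both parts of the theorem come from the following estimate.

\begin{lemma}\label{lem}
For all $k\ge0$ and $z\in\Omega$,
\begin{equation}\label{key}
\Phi(\tz,z)\le\langle d^k,\tz-z\rangle_H
=\frac{\|z^k-z\|_H^2-\|z^{k+1}-z\|_H^2}{2\sigma}
-\frac{2-\sigma}{2}\|d^k\|_H^2.
\end{equation}
\end{lemma}
\noindent{\bf Proof }
The quadratic in (\ref{alm}) has gradient $D(\tx-\x^k)-A\tr\tm$ at $\tx$. Hence
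the first-order optimality condition of the subproblem is
\[
f(\tx)-f(\x)\le\langle\x^k-\tx,\tx-\x\rangle_D
+(\tm)\tr\left[e(\tx)-e(\x)\right].
\]
Add $(\tm)\tr e(\x)-\mu\tr e(\tx)$ to both sides and use
$e(\tx)=s(\mu^k-\tm)$ to get
\[
\Phi(\tz,z)\le\langle\x^k-\tx,\tx-\x\rangle_D+s(\mu^k-\tm)\tr(\tm-\mu)
=\langle d^k,\tz-z\rangle_H.
\]
Since $\tz=z^k-d^k$ and $z^{k+1}=z^k-\sigma d^k$, both sides of the equality in
(\ref{key}) are $\langle d^k,z^k-z\rangle_H-\|d^k\|_H^2$.
$\quad\blacksquare$

\begin{theorem}\label{thm}
Under (\ref{region}), the iterates of Algorithm \ref{algo} have the following
properties.
\begin{itemize}
\item[\rm(i)] The sequence $\{w^k\}$ converges to a point $w^\infty\in\M^*$.
\item[\rm(ii)] For every integer $t\ge0$, the averages
$\w_t=\frac1{t+1}\sum_{k=0}^t\widetilde w^k$ and
$\x_t=\frac1{t+1}\sum_{k=0}^t\tx$ satisfy
\[
f(\x_t)-f(\x)+(\w_t-w)\tr\J(w)\le\frac{\|w^0-w\|_G^2}{2\sigma(t+1)},
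\quad\forall w\in\M.
\]
\end{itemize}
\end{theorem}
\noindent{\bf Proof }
(i) For any $w^*\in\M^*$ we have $\Phi(\tz,z^*)=\Phi(\widetilde w^k,w^*)\ge0$,
so (\ref{key}) gives
\begin{equation}\label{fejer}
\|z^{k+1}-z^*\|_H^2+\sigma(2-\sigma)\|d^k\|_H^2\le\|z^k-z^*\|_H^2.
\end{equation}
Thus $\{z^k\}$ is bounded and $d^k\to0$. Along a subsequence, $z^k$ and $\tz$
tend to a common limit $z^\infty$ in the closed set $\M$. By lower
semicontinuity, the inequality in (\ref{key}) yields $\Phi(z^\infty,z)\le0$ for
all $z\in\Omega$. Hence $f(\x^\infty)<\infty$ and
$\Phi(w,w^\infty)=-\Phi(z^\infty,z)\ge0$ for all $w\in\Omega$, that is,
$w^\infty\in\M^*$. By (\ref{fejer}), $\|z^k-z^\infty\|_H$ is nonincreasing. It
tends to zero along the subsequence, so $z^k\to z^\infty$ and
$w^k\to w^\infty$.

(ii) If $w\notin\Omega$, the left-hand side is $-\infty$. Otherwise convexity,
(\ref{inv}) and the sum of (\ref{key}) over $k=0,\ldots,t$ give
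\[
(t+1)\Phi(\w_t,w)\le\sum_{k=0}^t\Phi(\tz,z)
\le\frac{\|z^0-z\|_H^2}{2\sigma}=\frac{\|w^0-w\|_G^2}{2\sigma}.
\quad\blacksquare
\]

Theorem \ref{thm} contains \cite[Theorem 3.1]{BGC} with the same constant. The
bound there is written with the matrix $\widetilde G$ obtained by putting
$\rho=1$ in (\ref{G}), and
\[
\|w^0-w\|_{\widetilde G}^2+\frac{1-\rho}{s}\|A\x^0-A\x\|^2=\|w^0-w\|_G^2.
\]

The terms discarded in (ii) improve the constant. The improved value, and the
use of the Cauchy--Schwarz inequality to reach it, are due to Gu and Yang
\cite[Theorem 5.1]{GY}, who treat continuous monotone variational inequalities
and point out the extension to mixed ones. Completing a square avoids the case
distinction in their proof.

\begin{corollary}\label{cor}
In Theorem \ref{thm}(ii), the denominator $2\sigma(t+1)$ can be replaced by the
larger number $2(\sigma t+2)$.
\end{corollary}
\noindent{\bf Proof }
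Let $w\in\Omega$ and $d=\frac1{t+1}\sum_{k=0}^td^k$. Then
$z^{t+1}=z^0-\sigma(t+1)d$ and $\sum_{k=0}^t\|d^k\|_H^2\ge(t+1)\|d\|_H^2$.
Averaging (\ref{key}) therefore gives
\[
\Phi(\w_t,w)\le\langle d,z^0-z\rangle_H-\frac{\sigma t+2}{2}\|d\|_H^2
\le\frac{\|z^0-z\|_H^2}{2(\sigma t+2)}
=\frac{\|w^0-w\|_G^2}{2(\sigma t+2)}.\quad\blacksquare
\]

\section{Numerical Examples}\label{ex}

We close with two instances whose iterates can be computed exactly.

The first, a nonsmooth variant of the example in \cite[Section 4]{GY}, shows that
Corollary \ref{cor} is sharp. Fix $t$ and take $\X=\R^2$, $f(\x)=r|x_1|$,
$A=(0\ \ 1)$, $b=0$, $\x^0=(\sigma t+2,0)$ and $\lambda^0=0$. The second
coordinate and the multiplier stay zero, while step 1 shrinks the first
coordinate by $1$. Hence $\tx=(\sigma(t-k)+1,0)$ for $0\le k\le t$, and
\[
\Phi(\w_t,0)=\frac{r(\sigma t+2)}{2}=\frac{\|w^0\|_G^2}{2(\sigma t+2)}.
\]

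The second shows that the correction in Remark \ref{sign} is necessary. Take
$\X=\R$, $f=0$, $A=1$ and $b=0$, so that $\M^*=\{0\}$. The parameters
$(\theta,\sigma,\rho,r,s)=(1,1,0,\frac{14}{9},1)$ are admissible in \cite{BGC}.
With $\rho-1$ in place of $1-\rho$ in step 1, the iteration becomes
\[
\x^{k+1}=\x^k+\tfrac95(\lambda^k-\x^k),\qquad
\lambda^{k+1}=\lambda^k-\x^{k+1},
\]
and $w^0=(3,-2)$ produces the divergent sequence $w^k=(-2)^kw^0$.

\end{document}
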